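# A short proof of the metric characterization of Tykhonov well-posedness for generalized vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu and Cheng characterized generalized type I Tykhonov well-posedness of set-valued vector quasi-equilibrium problems on complete metric spaces. Well-posedness forces the approximating solution sets to be nonempty, with Kuratowski measure tending to zero, and the converse holds under semi-continuity assumptions on the data. A short, self-contained proof of this theorem is given. It uses neither closedness of the approximating solution sets, nor the Hausdorff distance, nor Kuratowski's intersection theorem. The domain may be unbounded, and the constraint mapping needs only closed values. The same argument gives the type II version, in which a nonemptiness assertion has to be corrected, and the parametrical versions, without compactness of the parameter space.

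**MSC:** Primary 49K40; secondary 90C31; 90C33

**Keywords:** well-posedness; generalized vector quasi-equilibrium problem; set-valued mapping; noncompactness measure

## 1 Introduction and preliminaries

Well-posedness expresses the requirement that points which nearly solve a problem lie near true solutions. For minimization it goes back to Tykhonov [1] and, with constraints, to Levitin and Polyak [2]. Furi and Vignoli [3] allowed several minimizers and initiated the metric characterizations, in which Kuratowski's noncompactness measure [4] takes the place of the diameter. The monograph [5] gives an account of this theory.

Criteria of this kind were later carried over to the equilibrium problems of Blum and Oettli [6]. Li and Li [7] treated vector problems, and Anh *et al.* [8] treated bilevel problems with several noncompactness measures. Qu and Cheng [9] considered generalized vector quasi-equilibrium problems (in short, GVQEPs), whose objective mappings are set-valued. Their basic characterization is [9, Theorem 2.1], and their Theorems 2.2, 4.1 and 4.2 are its type II and parametrical variants. More recently, Dey *et al.* [10, 11] obtained analogous results for split equilibrium problems.

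The proofs in [9–11] share one plan. Each approximating solution set is shown to be closed, and the intersection of these sets is identified. Kuratowski's intersection theorem then yields convergence in the Hausdorff distance, which is finally translated back into a statement about sequences.

The purpose of this note is to prove [9, Theorem 2.1] and its variants without that detour. Two observations suffice: the measure condition says exactly that approximating sequences have Cauchy subsequences, and the limit of an approximating sequence is a solution. Section 2 proves these facts and the theorem. Section 3 treats parametrical systems. Section 4 compares the argument with earlier ones and records the origin of its ingredients. The results of [9] on gap functions and Hadamard well-posedness are not discussed.

The following notions will be needed.

**Definition 1.1** A set-valued mapping $G$ between topological spaces is *upper semi-continuous* if, for each $x_0$, every closed set that misses $G(x_0)$ misses $G(x)$ for all $x$ near $x_0$. It is *lower semi-continuous* if, for each $x_0$, every open set that meets $G(x_0)$ meets $G(x)$ for all $x$ near $x_0$.

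**Definition 1.2** The *Kuratowski measure* of a subset $A$ of a metric space is
$$\alpha(A)=\inf\{t>0: A\text{ is covered by finitely many sets of diameter}<t\}.$$
Thus $\alpha(\emptyset)=0$, $\alpha(A)=+\infty$ for unbounded $A$, and $\alpha(A)\le\alpha(B)$ whenever $A\subset B$. The set $A$ is *totally bounded* if $\alpha(A)=0$.

Only two textbook facts are used.

- (F1) Every sequence in a totally bounded set has a Cauchy subsequence.
- (F2) In a topological vector space, every neighborhood of a point $y$ contains a closed set $B$ such that $y+U+U\subset B$ for some open neighborhood $U$ of $0$.

The setting is that of [9]. Let $(X,d)$ be a complete metric space, $Y$ a real Hausdorff topological vector space and $Z$ a Hausdorff space. Let $E\subset X$ and $F\subset Z$ be nonempty and closed. For $x\in E$, let $C(x)\subset Y$ be a proper closed convex cone, let $e(x)\in\operatorname{int}C(x)$, and put
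$$W(x)=Y\setminus(-\operatorname{int}C(x)).$$

## 2 Well-posedness for GVQEPs

Let $f:E\times F\to2^Y$, $P:E\to2^E$ and $Q:E\to2^F$ have nonempty values. The problem is

$$\text{(GVQEP)}\qquad\text{find }\bar x\in P(\bar x)\text{ with }f(\bar x,z)\cap(-\operatorname{int}C(\bar x))=\emptyset\text{ for all }z\in Q(\bar x).$$

Its solution set is denoted by $\Omega$. For $x\in E$ and $\varepsilon\ge0$, consider the conditions
$$d(x,P(x))\le\varepsilon,\tag{2.1}$$
$$f(x,z)\cap(-\varepsilon e(x)-\operatorname{int}C(x))=\emptyset\quad\text{for all }z\in Q(x),\tag{2.2}$$
$$f(x,z)\cap(\varepsilon e(x)-C(x))\ne\emptyset\quad\text{for some }z\in Q(x).\tag{2.3}$$

**Definition 2.1** ([9]) Let $\Omega_1(\varepsilon)$ consist of the points satisfying (2.1) and (2.2), and $\Omega_2(\varepsilon)$ of those satisfying (2.1)–(2.3). For $k\in\{1,2\}$, a sequence $\{x_n\}$ is an *approximating solution sequence of type $k$* (ASS$k$) if $x_n\in\Omega_k(\varepsilon_n)$ for some $\varepsilon_n\ge0$ with $\varepsilon_n\to0$.

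(GVQEP) is *generalized Tykhonov well-posed of type $k$* (GTWP$k$) if $\Omega\ne\emptyset$ and every ASS$k$ has a subsequence converging to a point of $\Omega$. It is TWP$k$ if, in addition, $\Omega$ is a singleton.

**Remark 2.1** For $\varepsilon\le\varepsilon'$ we have $(\varepsilon'-\varepsilon)e(x)\in C(x)$, so
$$-\varepsilon'e(x)-\operatorname{int}C(x)\subset-\varepsilon e(x)-\operatorname{int}C(x),\qquad \varepsilon e(x)-C(x)\subset\varepsilon'e(x)-C(x).$$
Hence $\Omega_1(\varepsilon)$ and $\Omega_2(\varepsilon)$ increase with $\varepsilon$, and $\Omega\subset\Omega_1(0)\subset\Omega_1(\varepsilon)$.

### 2.1 Metric characterization

**Lemma 2.1** *Let $A(\varepsilon)$, $\varepsilon\ge0$, be subsets of a metric space that increase with $\varepsilon$. Then $\alpha(A(\varepsilon))\to0$ as $\varepsilon\downarrow0$ if and only if every sequence $x_n\in A(\varepsilon_n)$ with $\varepsilon_n\to0$ has a Cauchy subsequence.*

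*Proof* Suppose that $\alpha(A(\varepsilon))\to0$. For each $\varepsilon>0$, all but finitely many $x_n$ lie in $A(\varepsilon)$, so $\alpha(\{x_n:n\ge1\})\le\alpha(A(\varepsilon))$. The sequence is therefore totally bounded, and (F1) applies.

Otherwise, by monotonicity, there is $r>0$ with $\alpha(A(\varepsilon))>2r$ for all $\varepsilon>0$. No $A(1/n)$ is then covered by finitely many closed balls of radius $r$. So we can successively choose $x_n\in A(1/n)$ with $d(x_n,x_m)>r$ for all $m<n$. This sequence has no Cauchy subsequence. $\square$

**Lemma 2.2** *Suppose that*

- (a1) *$f$ is lower semi-continuous;*
- (a2) *$P$ is upper semi-continuous with closed values;*
- (a3) *$Q$ is lower semi-continuous;*
- (a4) *$W$ is upper semi-continuous;*
- (a5) *$e$ is continuous.*

*If $x_n\in\Omega_1(\varepsilon_n)$, $\varepsilon_n\to0$ and $x_n\to\bar x\in E$, then $\bar x\in\Omega$.*

*Proof* If $\bar x\notin P(\bar x)$, some closed ball about $\bar x$ of radius $r>0$ misses $P(\bar x)$. By (a2) it misses $P(x_n)$ for large $n$. This gives the contradiction
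$$r\le d(\bar x,P(x_n))\le d(\bar x,x_n)+\varepsilon_n\to0.$$

Next suppose that $y\in f(\bar x,z)\cap(-\operatorname{int}C(\bar x))$ for some $z\in Q(\bar x)$. By (F2), choose a closed set $B$ and an open neighborhood $U$ of $0$ with
$$y+U+U\subset B\subset-\operatorname{int}C(\bar x).$$
For large $n$ the following three statements hold.

1. $B\subset-\operatorname{int}C(x_n)$. Indeed, $B$ misses $W(\bar x)$, and (a4) applies.
2. $\varepsilon_ne(x_n)\in U$, by (a5).
3. $f(x_n,z_n)$ meets $y+U$ for some $z_n\in Q(x_n)$. Indeed, by (a1), $f$ meets $y+U$ throughout an open neighborhood $O\times V$ of $(\bar x,z)$. Eventually $x_n\in O$ and, by (a3), $Q(x_n)$ meets $V$.

Thus $f(x_n,z_n)+\varepsilon_ne(x_n)$ meets $-\operatorname{int}C(x_n)$, contrary to (2.2). $\square$

**Theorem 2.1**

(i) *If (GVQEP) is GTWP1, then*
$$\Omega_1(\varepsilon)\ne\emptyset\ \text{ for all }\varepsilon>0\quad\text{and}\quad\lim_{\varepsilon\downarrow0}\alpha(\Omega_1(\varepsilon))=0.\tag{2.4}$$

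(ii) *If (a1)–(a5) and (2.4) hold, then (GVQEP) is GTWP1.*

*Proof* (i) We have $\emptyset\ne\Omega\subset\Omega_1(\varepsilon)$. Convergent subsequences are Cauchy, so Lemma 2.1 gives the limit.

(ii) By Lemma 2.1, every ASS1 has a Cauchy subsequence. It converges in the complete space $E$, and its limit lies in $\Omega$ by Lemma 2.2. Applying this to any choice of $x_n\in\Omega_1(1/n)$ shows also that $\Omega\ne\emptyset$. $\square$

This contains [9, Theorem 2.1], which assumes in addition that $E$ is bounded and, in (ii), that $P$ is compact-valued. The type II statement needs no new argument.

**Theorem 2.2**

(i) *If (GVQEP) is GTWP2, then $\alpha(\Omega_2(\varepsilon))\to0$ as $\varepsilon\downarrow0$. If, moreover,*

- (a6) *$0\in f(x,Q(x))$ for all $x\in E$,*

*then $\Omega_2(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$.*

(ii) *If (a1)–(a5) hold, $\Omega_2(\varepsilon)\ne\emptyset$ for all $\varepsilon>0$, and $\alpha(\Omega_2(\varepsilon))\to0$ as $\varepsilon\downarrow0$, then (GVQEP) is GTWP2.*

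*Proof* (i) The limit follows from Lemma 2.1. Since $0\in\varepsilon e(x)-C(x)$, condition (a6) makes (2.3) automatic. Then $\Omega_2(\varepsilon)=\Omega_1(\varepsilon)\supset\Omega\neq\emptyset$.

(ii) Repeat the proof of Theorem 2.1(ii) with $\Omega_2$ in place of $\Omega_1$. Lemma 2.2 applies because $\Omega_2(\varepsilon)\subset\Omega_1(\varepsilon)$. $\square$

Unlike [9, Theorem 2.2], this does not require $\Omega$ to be compact, and (ii) does not require (a6). On the other hand, [9, Theorem 2.2(i)] asserts that $\Omega_2(\varepsilon)\ne\emptyset$ without (a6). That assertion is false, as the next example shows.

**Example 2.1** Let $X=Y=Z=\mathbb R$, $E=F=\{0\}$, $P(0)=Q(0)=\{0\}$, $C(0)=\mathbb R_+$, $e(0)=1$ and $f(0,0)=\{1\}$. Then $\Omega=E$ is a singleton and the problem is GTWP2. However, $\Omega_2(\varepsilon)=\emptyset$ for $\varepsilon<1$.

When $\Omega$ is a singleton, GTWP$k$ and TWP$k$ coincide. Theorems 2.1 and 2.2 then characterize TWP1 and TWP2 under the same assumptions.

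### 2.2 A sufficient criterion

The following corollary contains [9, Theorem 2.6].

**Corollary 2.1** *Let (a1)–(a5) hold and $\Omega\ne\emptyset$. If $\Omega_1(\varepsilon_0)$ is totally bounded for some $\varepsilon_0>0$, then (GVQEP) is GTWP1 and GTWP2.*

*Proof* Condition (2.4) holds by Remark 2.1, so Theorem 2.1(ii) applies. Every ASS2 is an ASS1. $\square$

## 3 Well-posedness for parametrical systems of GVQEPs

Let $(\Phi,\tilde d)$ be a metric space and let $h:E\times F\times\Phi\to2^Y$ have nonempty values. For $q\in\Phi$, write $\Omega^q$ and $\Omega_k^q(\varepsilon)$ for the sets of Section 2 formed with $f=h(\cdot,\cdot,q)$.

**Definition 3.1** ([9]) For $p\in\Phi$ and $\varepsilon,\delta\ge0$, put
$$\Omega_k^p(\varepsilon,\delta)=\bigcup\{\Omega_k^q(\varepsilon):\tilde d(q,p)\le\delta\}.$$
An ASS$k(p)$ is a sequence $x_n\in\Omega_k^p(\varepsilon_n,\delta_n)$ with $\varepsilon_n,\delta_n\to0$. The system is GTWP$k$ if, for every $p\in\Phi$, the set $\Omega^p$ is nonempty and every ASS$k(p)$ has a subsequence converging to a point of $\Omega^p$.

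**Theorem 3.1** *Let $k\in\{1,2\}$.*

(i) *If the system is GTWP$k$, then for every $p\in\Phi$,*
$$\lim_{(\varepsilon,\delta)\to(0,0)}\alpha(\Omega_k^p(\varepsilon,\delta))=0.\tag{3.1}$$
*The sets $\Omega_k^p(\varepsilon,\delta)$ are then nonempty if $k=1$. They are also nonempty if $k=2$ and $0\in h(x,Q(x),q)$ for all $x\in E$ and $q\in\Phi$.*

(ii) *Let (a2)–(a5) hold and let $h$ be lower semi-continuous. Suppose that for every $p\in\Phi$, (3.1) holds and $\Omega_k^p(\varepsilon,\delta)\ne\emptyset$ for all $\varepsilon,\delta>0$. Then the system is GTWP$k$.*

*Proof* Fix $p$ and put $A(\varepsilon)=\Omega_k^p(\varepsilon,\varepsilon)$. This family increases with $\varepsilon$, and $\Omega_k^p(\varepsilon,\delta)\subset A(\max\{\varepsilon,\delta\})$. Hence (3.1) is equivalent to $\alpha(A(\varepsilon))\to0$, and the sequences in Lemma 2.1 are exactly the ASS$k(p)$.

(i) Lemma 2.1 gives (3.1). Moreover, $\emptyset\ne\Omega^p\subset\Omega_1^p(\varepsilon,\delta)$. The additional assumption for $k=2$ makes (2.3) automatic, so that $\Omega_2^p(\varepsilon,\delta)=\Omega_1^p(\varepsilon,\delta)$.

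(ii) By Lemma 2.1 and completeness, every ASS$k(p)$ has a subsequence $x_n\to\bar x\in E$. Here $x_n\in\Omega_1^{p_n}(\varepsilon_n)$ for some $p_n\to p$ and $\varepsilon_n\to0$.

Apply the proof of Lemma 2.2 with $h(\bar x,z,p)$ in place of $f(\bar x,z)$ and $h(x_n,z_n,p_n)$ in place of $f(x_n,z_n)$. Only the justification of statement 3 changes. Now $h$ meets $y+U$ throughout an open neighborhood $O\times V\times N$ of $(\bar x,z,p)$, and $p_n\in N$ for large $n$. Thus $\bar x\in\Omega^p$. Any choice of $x_n\in A(1/n)$ shows that $\Omega^p\ne\emptyset$. $\square$

For $k=1$ this contains [9, Theorem 4.1], without boundedness of $E$ or compactness of $\Phi$. For $k=2$ it contains [9, Theorem 4.2], except for the unconditional nonemptiness assertion in its part (i). Example 2.1, with $\Phi$ a single point, refutes that assertion.

## 4 Relations with earlier proofs

The proof of [9, Theorem 2.1] has five components:

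- (S1) closedness of every $\Omega_1(\varepsilon)$;
- (S2) the identity $\Omega=\bigcap_{\varepsilon>0}\Omega_1(\varepsilon)$;
- (S3) Kuratowski's intersection theorem, in the form that includes convergence in the Hausdorff distance;
- (S4) the equivalence of GTWP1 with $\Omega$ being nonempty and compact and $d(x_n,\Omega)\to0$ for every ASS1;
- (S5) an estimate of $\alpha(\Omega_1(\varepsilon))$ by the excess of $\Omega_1(\varepsilon)$ over $\Omega$, and a proof that this excess tends to zero.

The shortest earlier proof of a comparable criterion known to us, [10, Theorems 3.8 and 3.10], concerns a scalar problem and has the same five components. So does [11, Theorems 6 and 7].

In the present proof, the single limit passage of Lemma 2.2 replaces (S1) and (S2). Lemma 2.1 replaces (S3)–(S5), and its proof relies only on (F1). The next two examples show that the discarded steps can even fail where the theorems above apply. In both, $X=Y=Z=\mathbb R$, $F=Q(x)=\{0\}$, $P(x)=\{x\}$, $C(x)=\mathbb R_+$ and $e(x)=1$.

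**Example 4.1** Let $E=[0,1]$, $\Phi=\mathbb Q\cap[0,1]$ and $h(x,z,q)=\{-|x-q|\}$. Theorem 3.1(ii) shows that the system is GTWP1. Yet for $0<\varepsilon,\delta<1/2$ with $\delta$ irrational, $\Omega_1^0(\varepsilon,\delta)=[0,\varepsilon+\delta)$ is not closed. So the analogue of (S1) fails.

**Example 4.2** Let $E=\mathbb R$ and $f(x,z)=\{|x|\}$. Then $\Omega_2(\varepsilon)=[-\varepsilon,\varepsilon]$, and Theorem 2.2(ii) shows that the problem is GTWP2. Here $\Omega=\mathbb R$ is neither compact nor equal to $\bigcap_{\varepsilon>0}\Omega_2(\varepsilon)$. So the analogues of (S2) and (S4) fail.

**Remark 4.1** The proof of (S1) in [9] deduces from (a3) that each $z\in Q(\bar x)$ is the limit of a sequence $z_n\in Q(x_n)$. This can fail when $Z$ is not first countable. For instance, give $F=Z=\ell^2$ its weak topology, and let
$$E=\{0\}\cup\{1/n:n\ge1\},\qquad Q(0)=\{0\},\qquad Q(1/n)=\{z:\|z\|=n\}.$$
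Every weak neighborhood of $0$ contains a line, so $Q$ is lower semi-continuous. But a sequence $z_n\in Q(1/n)$ is unbounded and cannot converge weakly. Lemma 2.2 uses neighborhoods in $Y$ and $Z$, so it holds in the full generality of the stated setting.

**Remark 4.2** No novelty is claimed for the ingredients taken separately.

- Lemma 2.1 is the textbook sequential criterion for total boundedness, applied along a monotone family. Its first half is also the opening step in the usual proof of Kuratowski's theorem [4]. The same principle is familiar for attractors, where it links asymptotic compactness with the $\omega$-limit compactness of [12], and it is akin to the theory of compactoid filters [13].
- Lemma 2.2 adapts the classical argument that $\{x:G(x)\subset H(x)\}$ is closed when $G$ is lower semi-continuous and $H$ is upper semi-continuous with closed values in a regular space (cf. [14]).
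- Passing to the limit directly along $\varepsilon_n\to0$ is standard for the diameter criterion in the case of a unique solution; see [10, Theorem 3.6] and [11, Theorem 5].

The contribution here is that these elementary steps alone prove the characterization in [9], under weaker assumptions.

## References

1. Tykhonov, AN: On the stability of the functional optimization problem. USSR Comput. Math. Math. Phys. **6**, 28-33 (1966)
2. Levitin, ES, Polyak, BT: Convergence of minimizing sequences in conditional extremum problems. Sov. Math. Dokl. **7**, 764-767 (1966)
3. Furi, M, Vignoli, A: About well-posed optimization problems for functionals in metric spaces. J. Optim. Theory Appl. **5**, 225-229 (1970)
4. Kuratowski, C: Sur les espaces complets. Fundam. Math. **15**, 301-309 (1930)
5. Dontchev, AL, Zolezzi, T: Well-Posed Optimization Problems. Lecture Notes in Mathematics, vol. 1543. Springer, Berlin (1993)
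6. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
7. Li, SJ, Li, MH: Levitin-Polyak well-posedness of vector equilibrium problems. Math. Methods Oper. Res. **69**, 125-140 (2009)
8. Anh, LQ, Khanh, PQ, Van, DTM: Well-posedness under relaxed semicontinuity for bilevel equilibrium and optimization problems with equilibrium constraints. J. Optim. Theory Appl. **153**, 42-59 (2012)
9. Qu, DN, Cheng, CZ: Several types of well-posedness for generalized vector quasi-equilibrium problems with their relations. Fixed Point Theory Appl. **2014**, Article ID 8 (2014)
10. Dey, S, Vetrivel, V, Xu, HK: Well-posedness for the split equilibrium problem. arXiv:2305.02696 (2023)
11. Dey, S, Gibali, A, Reich, S: Levitin-Polyak well-posedness for split equilibrium problems. arXiv:2208.07126 (2022)
12. Ma, Q, Wang, S, Zhong, C: Necessary and sufficient conditions for the existence of global attractors for semigroups and applications. Indiana Univ. Math. J. **51**, 1541-1559 (2002)
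13. Cascales, B, Oncina, L: Compactoid filters and USCO maps. J. Math. Anal. Appl. **282**, 826-845 (2003)
14. Kuratowski, K: Topology, vol. I. Academic Press, New York (1966)
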